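# Maximizing Union-Free Generic Depth: Tight Complexity Bounds under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union-free generic (ufg) depth summarizes a sample of $n$ partial orders on $m$ items by a partial order of maximal depth. We determine how the worst-case cost of finding one grows with $n$. Put
$$\Lambda_n=\frac{2^{\,n-\kappa\sqrt n}}{\sqrt n},\qquad \kappa=2\sqrt{1-1/e}=1.590\ldots$$
Once the ufg subsets of the sample are known, a deepest partial order can be found in time $2^{O(\Lambda_n)}m^{O(1)}$. Under the Exponential Time Hypothesis (ETH), there is a $c>0$ such that time $2^{c\Lambda_n}m^{O(n)}$ does not suffice, even for samples of total orders. Unconditionally, the largest possible number of deepest partial orders that are supported by pairwise different families of ufg sets is $2^{\Theta(\Lambda_n)}$. Finally, for every sufficiently small fixed $\varepsilon>0$, attaining a fraction $1-\varepsilon$ of the maximal depth is NP-hard. Under ETH, this task has complexity $2^{n^{(1+o(1))\ln n/\ln\ln n}}$, up to factors $m^{O(n)}$.

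**Keywords:** partial orders, data depth, benchmarking, rank aggregation, Exponential Time Hypothesis, sunflowers

## 1. Introduction and Related Literature

This section describes the optimization problem behind depth-based benchmarking, states our results, and places them in the literature.

### 1.1 Motivation

Suppose that $m$ algorithms are evaluated on $n$ data sets by one or more performance measures. Barring ties, each data set yields a partial order (poset) of the algorithms. Blocher et al. (2023, 2024) introduced the *union-free generic (ufg) depth* to measure how central a poset is within such a sample, and they recommend a deepest poset as the reference order of the benchmark. The method has since been applied to optimizers, see Rodemann and Blocher (2024), and extended to other data types, see Blocher and Schollmeyer (2024).

When there are too many posets to list, Blocher et al. (2024, Section 6) work in two stages. They first compute the ufg subsets of the sample. They then solve a binary linear program with one variable for each of these subsets and one for each pair of items. The program can have almost $2^n$ variables of the first kind, so searching through their values takes time doubly exponential in $n$. We ask how far this second stage can be improved by any method.

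### 1.2 Searching for a Deepest Poset

With $\Lambda_n$ as above and $\lambda_n=\ln n/\ln\ln n$, we prove three pairs of matching bounds. All lower bounds hold for samples of distinct total orders in which every subset with at least two members is ufg. For such samples the first stage is trivial.

(I) *Exact maximization.* The second stage can be done in time $2^{O(\Lambda_n)}m^{O(1)}$. Under ETH, the exponent $\Lambda_n$ is optimal up to a constant factor, even if a factor $m^{O(n)}$ is allowed (Theorems 6 and 10).

(II) *Non-uniqueness.* The *support* of a poset is the family of observed ufg sets whose closure contains it. The maximal number of different supports among the deepest posets of a sample of size $n$ is $2^{\Theta(\Lambda_n)}$ (Theorem 9). This needs no complexity assumption.

(III) *Approximation.* For fixed $\varepsilon>0$, a fraction $1-\varepsilon$ of the maximal depth can be attained in time $2^{n^{(1+o(1))\lambda_n}}m^{O(n)}$. For sufficiently small $\varepsilon$ the task is NP-hard, and under ETH the factor $1+o(1)$ cannot be replaced by a constant below $1$ (Theorems 7 and 11).

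The constant $\kappa$ comes from a competition with the observations themselves. In a sufficiently varied sample, some observed poset has unnormalized depth at least about $(e-1)/n$. A poset gains at most $e/n^2$ from lying between two given observations. To keep up in this way, it must lie between about $(1-1/e)n$ pairs of observations. Every such pair restricts the poset. The restriction is weakest when the pairs form a complete bipartite graph, which occupies $\kappa\sqrt n$ observations.

We are not aware of an earlier lower bound for maximizing the ufg depth. Its model is the simplicial depth, whose evaluation is #P-complete and W[1]-hard when the dimension is part of the input, see Afshani et al. (2015). Kemeny aggregation is NP-hard for four rankings, see Dwork et al. (2001), and even for three, see Peters (2026) and Madarasi (2026). In contrast, a deepest poset can be found in polynomial time for every fixed $n$.

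Doubly exponential lower bounds under ETH are known for some graph problems, see Cygan et al. (2016) and Foucaud et al. (2024). Like the latter authors, we index exponentially many objects by the middle layer of a Boolean lattice. Our upper bound borrows the idea of replacing sunflowers by their cores from Razborov (1985).

### 1.3 Outline of the Paper

Section 2 explains the practical meaning of the results, and Section 3 collects definitions and known tools. Section 4 rewrites the depth in terms of index sets. Section 5 shows that deepest posets have short descriptions, which Section 6 turns into algorithms. Section 7 contains the lower bounds, and Section 8 lists open questions.

## 2. Summary for Practitioners

Our results concern benchmarks with many items and comparatively few data sets.

1. For a fixed number of data sets, a deepest poset can be computed in time polynomial in the number of items.
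2. Under ETH, no reformulation of the binary linear program and no better solver removes the doubly exponential worst-case dependence on the number of data sets. This is so even with a single performance measure.
3. Accepting a small relative loss of depth lowers the worst-case cost considerably. Still, there is no polynomial-time approximation scheme unless P = NP.

The bounds are asymptotic, and our hard samples have far more items than observations. They do not limit studies with few items, where all posets can be inspected.

## 3. Preliminaries

Let $M$ be a set of $m\ge2$ items, and let $\mathcal P$ be the set of posets on $M$, viewed as subsets of $M\times M$. Set $\gamma(\emptyset)=\emptyset$, and for nonempty $S\subseteq\mathcal P$ set
$$\gamma(S)=\Big\{q\in\mathcal P:\ \bigcap_{p\in S}p\subseteq q\subseteq\bigcup_{p\in S}p\Big\}.$$
By Lemma 1 of Blocher et al. (2024), which may serve as the definition here, $S$ is *ufg* if and only if some $q\in\gamma(S)\setminus S$ lies in none of the sets $\gamma(S\setminus\{p\})$, $p\in S$.

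Let $p_1,\dots,p_n$ be a sample with empirical measure $\nu_n$, and let $\mathscr S_{obs}$ be the family of ufg sets of observed posets. The *empirical ufg depth* is
$$D_n(q)=\frac{\sum_{S\in\mathscr S_{obs},\ q\in\gamma(S)}\ \prod_{p\in S}\nu_n(\{p\})}{\sum_{S\in\mathscr S_{obs}}\ \prod_{p\in S}\nu_n(\{p\})},$$
with $D_n\equiv0$ if $\mathscr S_{obs}=\emptyset$. A poset is *deepest* if it maximizes $D_n$ over all of $\mathcal P$.

An *up-set* of a set family $\mathcal B$ is a subfamily that is closed under taking supersets within $\mathcal B$. Let $\mathrm{up}(\mathcal B)$ be the number of up-sets. It is monotone in $\mathcal B$, and $\mathrm{up}(\mathcal B\cup\mathcal B')\le \mathrm{up}(\mathcal B)\,\mathrm{up}(\mathcal B')$. A *sunflower* is a family of at least two sets whose pairwise intersections all equal one set, its *core*. We use two classical results.

- **Erdős and Rado (1960).** A family of more than $k!(\rho-1)^k$ sets of size $k$ contains a sunflower with $\rho$ members.
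- **Hansel (1966).** The Boolean lattice of dimension $d\ge1$ has at most $3^{\binom d{\lfloor d/2\rfloor}}\le3^{2^d/\sqrt d}$ up-sets.

All algorithms are deterministic. ETH states that, for some $c>0$, 3-SAT with $\ell$ variables cannot be solved in time $O(2^{c\ell})$. Equivalently, $\ell$ may count the clauses, see Impagliazzo et al. (2001).

A *3-colored graph* is a graph given together with a proper coloring by $\{1,2,3\}$. We write $\tau(G)$ for the minimum size of a vertex cover of $G$.

- **(V1)** Under ETH, there is a $c_0>0$ such that $\tau$ cannot be computed for 3-colored graphs with $N$ vertices in time $O(2^{c_0N})$.
- **(V2)** There are an $\eta\in(0,1/3]$ and a polynomial-time map from 3-CNF formulas with $\ell$ clauses to pairs $(G,t)$ with the following properties. The graph $G$ is 3-colored and has $N\le\ell(\log\ell)^{O(1)}$ vertices. If the formula is satisfiable, then $\tau(G)\le t$. Otherwise, $\tau(G)\ge t+\eta N$.

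For uncolored graphs, with $N$ counting vertices and edges, (V1) follows from Impagliazzo et al. (2001). Likewise, (V2) follows from the nearly linear PCP of Dinur (2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991). To obtain the colored versions, subdivide every edge twice. This raises $\tau$ by exactly the number of edges, see Poljak (1974). Give the old vertices color 1, and give the two new vertices of each edge colors 2 and 3.

## 4. The UFG Depth in Terms of Index Sets

For $I\subseteq[n]=\{1,\dots,n\}$ write $P_I=\{p_i:i\in I\}$. Let $\mathcal I$ consist of all $I$ such that the posets $p_i$, $i\in I$, are distinct and $P_I$ is ufg. For a family $\mathcal X$ of index sets and a poset $q$, define
$$w(\mathcal X)=\sum_{I\in\mathcal X}n^{-|I|},\qquad U(q)=\{I\subseteq[n]:q\in\gamma(P_I)\},\qquad F(q)=w(U(q)\cap\mathcal I).$$
Expanding the multiplicities in $\nu_n$ gives $D_n=F/w(\mathcal I)$ whenever $\mathcal I\ne\emptyset$. So we may maximize $F$. We denote its maximum by $F^*$.

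A *pair* is an ordered pair $x$ of distinct items. Put $A_x=\{i:x\in p_i\}$. The observations that disagree with $q$ on $x$ form the *disagreement set*
$$\Delta_x(q)=\begin{cases}[n]\setminus A_x,&x\in q,\\ A_x,&x\notin q.\end{cases}$$
The definition of $\gamma$ says that
$$I\in U(q)\iff I\not\subseteq\Delta_x(q)\ \text{ for every pair }x.\tag{1}$$
In particular, $U(q)$ is an up-set of $2^{[n]}$. The binomial theorem and $\binom nkn^{-k}\le1/k!$ give three estimates.

- **(W1)** The supersets of $I$ have total weight $n^{-|I|}(1+1/n)^{n-|I|}\le e\,n^{-|I|}$.
- **(W2)** For $k\ge1$, the sets with more than $k$ elements have total weight at most $1/k!$.
- **(W3)** The sets of size at least two that contain a fixed index have total weight $\big((1+1/n)^{n-1}-1\big)/n<(e-1)/n$.

Call $I$ *separated* if for every $i\in I$ there is a pair $x$ with $A_x\cap I=I\setminus\{i\}$. The next lemma is close to the description of ufg sets in Blocher et al. (2024, Section 5.1), and Part 2 also follows from their connectedness theorem. We include a proof in our notation.

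**Lemma 1.**
1. *Every separated set of size at least two belongs to $\mathcal I$. For samples of total orders, these are all members of $\mathcal I$.*
2. *Every member of $\mathcal I$ contains a two-element member of $\mathcal I$.*
3. *$\mathcal I$ can be computed in time $m^{O(n)}$, and in time $2^{O(n)}m^{O(1)}$ for samples of total orders.*

*Proof.* If $I\in\mathcal I$, then $|I|\ge2$ and $I$ is a minimal member of some $U(q)$. Conversely, these two properties force the $p_i$, $i\in I$, to be distinct and different from $q$, so they imply $I\in\mathcal I$. By (1), $I\in\mathcal I$ therefore holds exactly if $|I|\ge2$ and there are $q\in\gamma(P_I)$ and pairs $x_i$ with
$$\Delta_{x_i}(q)\cap I=I\setminus\{i\}\qquad(i\in I).\tag{2}$$
Call $x_i$ *positive* if $x_i\in q$, in which case $A_{x_i}\cap I=\{i\}$. Otherwise call it *negative*, in which case $A_{x_i}\cap I=I\setminus\{i\}$.

Part 1: For a separated set, take $q=\bigcap_{i\in I}p_i$. For total orders, reversing a positive pair turns the trace $\{i\}$ into $I\setminus\{i\}$, which proves the converse.

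Part 2: If $|I|\ge3$, then there are $i\neq j$ such that $x_i,x_j$ are both positive or both negative. In either case $\{i,j\}$ is separated.

Part 3: If $q$ satisfies (2), then so does the transitive hull of $\bigcap_{i\in I}p_i$ together with the positive pairs. This hull is contained in $q$, so it is a poset in $\gamma(P_I)$. It is determined by the pairs $x_i$. Hence it suffices to try at most $m^{2n}$ choices of pairs for each $I$. For total orders, use Part 1 instead. ∎

For a family $\mathcal L$ of nonempty index sets, let $q_{\mathcal L}$ be the reflexive transitive hull of $\bigcup_{I\in\mathcal L}\bigcap_{i\in I}p_i$. If $\mathcal L\subseteq U(q)$ for a poset $q$, then $q_{\mathcal L}\subseteq q$. Consequently,
$$\mathcal L\subseteq U(q)\quad\Longrightarrow\quad q_{\mathcal L}\in\mathcal P\ \text{ and }\ \mathcal L\subseteq U(q_{\mathcal L}).\tag{3}$$

## 5. Properties of Deepest Posets

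We show that $U(q)$ is determined by two parts of it, and that a deepest poset leaves few possibilities for these parts.

Let $k_0$ be the least positive integer with $k_0!\ge n^2$. Then $k_0=O(\log n/\log\log n)$, so $k_02^{k_0}=n^{o(1)}$. Set
$$\rho_k=\lceil2^{k+1}\sqrt n\rceil,\qquad\beta=2^ne^{-2\sqrt n}.$$
Since $\kappa<2/\ln2$, we have
$$2^n(1-2^{-k})^{\rho_k}\le\beta,\qquad(n+1)^{k_0}\beta=o(\Lambda_n),\qquad(n+1)^{k_0}=o(\Lambda_n).\tag{4}$$
There are at most $(n+1)^{k_0}$ index sets of size at most $k_0$.

### 5.1 The Signature of a Poset

Let $\mathcal A$ consist of all sets $A_x$ and their complements. For a family $\mathcal L$ of index sets, define
$$\mathrm{Free}(\mathcal L)=\{B\subseteq[n]:\text{neither }B\text{ nor }[n]\setminus B\text{ contains a member of }\mathcal L\}$$
and $\mathcal B(\mathcal L)=\mathcal A\cap\mathrm{Free}(\mathcal L)$.

**Definition 1.** The *signature* of a poset $q$ is $(\mathcal L,\mathcal V)$, where $\mathcal L=\{I\in U(q):|I|\le k_0\}$ and $\mathcal V=U(q)\cap\mathcal B(\mathcal L)$.

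Note that $\mathcal V$ is an up-set of $\mathcal B(\mathcal L)$.

**Lemma 2.** *Let $q$ have signature $(\mathcal L,\mathcal V)$. Every poset $q'$ with $\mathcal L\cup\mathcal V\subseteq U(q')$ satisfies $U(q)\subseteq U(q')$. In particular, the signature determines $U(q)$.*

*Proof.* By (1), and because $U(q)$ is an up-set, it suffices to show that $\Delta_x(q')\notin U(q)$ for every pair $x$. This is clear if $\Delta_x(q')=\Delta_x(q)$.

Otherwise the two sets are complementary. Neither contains a member of $\mathcal L$, since $\mathcal L\subseteq U(q)\cap U(q')$. Thus $\Delta_x(q')\in\mathcal B(\mathcal L)$. This set is not in $U(q')$, hence not in $\mathcal V$, and hence not in $U(q)$. ∎

### 5.2 Counting the Signatures of Deepest Posets

We first find the value with which a deepest poset has to compete.

**Lemma 3.** *If there are more than $\beta$ distinct sets $A_x$, then $F^*\ge(e-1)/n-C_1n^{-3/2}$ for an absolute constant $C_1$.*

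*Proof.* Let $k\ge2$. On a $k$-set that is not separated, some trace is omitted by every $A_x$. If there were $\rho_k$ pairwise disjoint such $k$-sets, there would be at most $2^n(1-2^{-k})^{\rho_k}\le\beta$ distinct sets $A_x$.

So a maximal disjoint family of non-separated $k$-sets covers fewer than $k\rho_k$ indices, and every non-separated $k$-set contains one of these indices. Hence there are at most $k\rho_kn^{k-1}/(k-1)!$ non-separated $k$-sets.

We have $I\in U(p_i)$ whenever $i\in I$. With Lemma 1 and (W3), this gives
$$\sum_{i=1}^nF(p_i)\ge\sum_{I\in\mathcal I}|I|\,n^{-|I|}\ge\Big(1+\frac1n\Big)^{n-1}-1-\frac1n\sum_{k\ge2}\frac{k^2\rho_k}{(k-1)!}=e-1-O(n^{-1/2}).$$
The claim follows by averaging. ∎

The next lemma shows that reaching this value leaves little freedom.

**Lemma 4.** *Fix $C>0$. Let $\mathcal L$ be a family of index sets of size at most $k_0$ with $w(\mathcal L)\ge(e-1)/n-Cn^{-3/2}$. Then $\mathrm{up}(\mathrm{Free}(\mathcal L))=2^{O(\Lambda_n)}$, where the implied constant depends only on $C$.*

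*Proof.* We may assume that $n$ is large.

*Step 1: Adding cores.* Start with $\mathcal L$. Whenever the current family contains, for some $k\geq1$, a sunflower of $\rho_k$ sets of size $k$ whose core is not yet a member, add this core. Call the final family $\mathcal L'$.

Suppose that $B$ contains a member of $\mathcal L'$ but none of $\mathcal L$. Let $Q$ be the earliest added core with $Q\subseteq B$. Then $B$ contains no member $I$ of the sunflower that produced $Q$. So it contains none of the $\rho_k$ disjoint sets $I\setminus Q$, each of which has size at most $k$. By (4), at most $\beta$ sets $B$ behave in this way for a given $Q$. Accounting for complements, we get
$$|\mathrm{Free}(\mathcal L)\setminus\mathrm{Free}(\mathcal L')|\le2(n+1)^{k_0}\beta=o(\Lambda_n).$$
It therefore suffices to bound $\mathrm{up}(\mathrm{Free}(\mathcal L'))$. If $\mathcal L'$ has a member of size at most one, then $\mathrm{Free}(\mathcal L')$ is empty. Assume that it has no such member.

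*Step 2: $\mathcal L'$ has many two-element members.* Let $H$ be the set of these members, viewed as the edges of a graph on $[n]$. The minimal members of $\mathcal L'$ of size $k$ contain no sunflower with $\rho_k$ members, since its core would be a smaller member. By the theorem of Erdős and Rado, there are at most $k!\rho_k^k$ of them. Every member of $\mathcal L$ contains a minimal member of $\mathcal L'$, so (W1) yields
$$w(\mathcal L)\le\frac{e|H|}{n^2}+e\sum_{k=3}^{k_0}\Big(\frac{k2^{k+2}}{\sqrt n}\Big)^k.$$
The term for $k=3$ is $O(n^{-3/2})$. For $4\le k\le k_0$, the $k$-th term is at most $n^{-0.4k}$. Thus the whole sum is $O(n^{-3/2})$. It follows that $|H|\ge(1-1/e)n-O(\sqrt n)$, that is,
$$2\sqrt{|H|}\ge\kappa\sqrt n-O(1).\tag{5}$$

*Step 3: Counting.* Let $\mathcal C$ be the family of sets that contain exactly one end of every edge of $H$. Then $\mathrm{Free}(\mathcal L')\subseteq\mathcal C$. We may assume that $H$ is bipartite, since otherwise $\mathcal C$ is empty.

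Let $n_1,\dots,n_b\ge2$ be the orders of the nontrivial components of $H$, and let $d$ be the number of isolated vertices. Put $t=\sum_j(n_j-1)=n-d-b$. Repeated use of $y^2+z^2\le(y+z-1)^2$, valid for $y,z\ge2$, gives
$$|H|\le\sum_jn_j^2/4\le(t+1)^2/4.$$
Hence $t\ge\kappa\sqrt n-O(1)$ by (5).

The family $\mathcal C$ is a union of $2^b$ Boolean lattices of dimension $d$, and it has $2^{n-t}$ members. If $d\le n/2$, then $t\ge(n-d)/2\ge n/4$. In this case $|\mathcal C|\le2^{3n/4}=o(\Lambda_n)$, and we are done. If $d>n/2$, Hansel's bound gives
$$\log_3\mathrm{up}(\mathcal C)\le\frac{2^{b+d}}{\sqrt d}\le\frac{2^{n-t}}{\sqrt{n/2}}=O(\Lambda_n).\qquad∎$$

**Corollary 5.** *There is an absolute constant $C_2$ such that the signature $(\mathcal L,\mathcal V)$ of every deepest poset satisfies $\mathrm{up}(\mathcal B(\mathcal L))\le2^{C_2\Lambda_n}$.*

*Proof.* If there are at most $\beta$ distinct sets $A_x$, then $|\mathcal B(\mathcal L)|\le2\beta=o(\Lambda_n)$. Otherwise Lemma 3 applies. By (W2) we have $w(\mathcal L)\ge F^*-n^{-2}$, so Lemma 4 applies with $C=C_1+1$. ∎

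## 6. Implementation

Corollary 5 allows us to search through signatures instead of posets.

**Theorem 6.** *Given the sample and $\mathscr S_{obs}$, a deepest poset can be found in time $2^{O(\Lambda_n)}m^{O(1)}$. Given only the sample, the same bound holds for total orders, and an additional time $m^{O(n)}$ suffices in general.*

*Proof.* Go through all families $\mathcal L$ of nonempty index sets of size at most $k_0$. By (4), there are $2^{o(\Lambda_n)}$ of them. For each one, list the up-sets $\mathcal V$ of $\mathcal B(\mathcal L)$, and stop once more than $2^{C_2\Lambda_n}$ have appeared.

The listing takes time $2^{O(n)}$ per up-set. Indeed, treat the sets in order of decreasing size. A set may always be omitted, and it may be included if all its proper supersets in $\mathcal B(\mathcal L)$ have been included. This search has no dead ends.

For each listed $\mathcal V$ with $\emptyset\notin\mathcal V$, compute $q_{\mathcal L\cup\mathcal V}$. If it is a poset, evaluate $F$ on it in time $2^{O(n)}m^{O(1)}$. Return the best poset found.

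By Corollary 5, the signature of a deepest poset $q$ is among those tried. For this signature, (3) and Lemma 2 show that $q_{\mathcal L\cup\mathcal V}$ is a poset with $U(q_{\mathcal L\cup\mathcal V})\supseteq U(q)$. So it is deepest too. The second assertion follows from Part 3 of Lemma 1. ∎

If a small loss is acceptable, the small members of $U(q)$ suffice.

**Theorem 7.** *For fixed $\varepsilon\in(0,1)$, a poset $q$ with $D_n(q)\ge(1-\varepsilon)\max D_n$ can be found in time $2^{n^{(1+o(1))\lambda_n}}m^{O(n)}$.*

*Proof.* Let $k\ge3$ be least with $(k-2)!\ge n/\varepsilon$. Then $k=(1+o(1))\lambda_n$. Averaging over the observed posets gives $F^*\ge w(\mathcal I)/n$.

By Part 2 of Lemma 1, every member of $\mathcal I$ with more than $k$ elements is the disjoint union of a two-element member of $\mathcal I$ and a set with more than $k-2$ elements. By (W2), these members have total weight at most $w(\mathcal I)/(k-2)!\le\varepsilon F^*$.

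Compute $\mathcal I$, and evaluate $F(q_{\mathcal L})$ for every family $\mathcal L$ of nonempty sets of size at most $k$ for which $q_{\mathcal L}$ is a poset. There are at most $2^{(n+1)^k}$ families. If $q^*$ is deepest and $\mathcal L=\{I\in U(q^*):|I|\le k\}$, then (3) gives $F(q_{\mathcal L})\ge(1-\varepsilon)F^*$. ∎

## 7. Lower Bounds for Samples of Total Orders

One construction, with two choices of parameters, gives all three lower bounds.

### 7.1 Construction of the Sample

Partition $[n]$ into nonempty sets $Y,Z,\Gamma_1,\Gamma_2,\Gamma_3,R$, where each $\Gamma_j$ has size $g$ and $R$ has size $r$. Write $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$. Fix $1\le h\le r$ and put $\mu=\binom rhn^{-h}$. We require
$$\frac{|Y||Z|}{n^2}\Big(1+\frac1n\Big)^{n-|Y|-|Z|}\ge\frac{e-1}n,\tag{H1}$$
$$\frac{|Z|g^2}{n^3}>e\mu.\tag{H2}$$

Let $G=(V,E)$ be a 3-colored graph with coloring $\chi$ and $1\le N\le\binom rh$ vertices. Assign distinct $h$-subsets $T_v\subseteq R$ to the vertices, and define
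$$K_v=Y\cup(\Gamma\setminus\Gamma_{\chi(v)})\cup T_v,$$
$$\mathcal K=\{Y\cup\Gamma\cup T:\ T\subseteq R,\ |T|=h-1\}\ \cup\ \{Z\cup\Gamma_j\cup R:\ j=1,2,3\}.$$
The members of $\mathcal K$ cover $[n]$, and each complement $[n]\setminus K_v$ lies in a member of $\mathcal K$.

The items are divided into blocks. All observations rank the blocks one after another in the same order. There are two kinds of blocks.

**Cycle blocks.** Each $K=\{i_1,\dots,i_k\}\in\mathcal K$ receives items $y_0,\dots,y_k$, which are ranked as in a Condorcet cycle. Observations outside $K$ use $y_0<\dots<y_k$. Observation $i_j$ uses
$$y_j<\dots<y_k<y_0<\dots<y_{j-1}.$$
Thus
$$A_{(y_{j-1},y_j)}=[n]\setminus\{i_j\},\qquad A_{(y_0,y_k)}=[n]\setminus K.\tag{6}$$

**Edge blocks.** Each edge $uv\in E$, with its ends listed in a fixed order, receives items $a_1,a_2,a_3$. They are ranked as follows.

| Observation $i$ | Order |
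|---|---|
| $i\in K_u\cap K_v$ | $a_1<a_2<a_3$ |
| $i\in K_u\setminus K_v$ | $a_3<a_1<a_2$ |
| $i\in K_v\setminus K_u$ | $a_2<a_3<a_1$ |
| $i\notin K_u\cup K_v$ | $a_3<a_2<a_1$ |

Thus
$$A_{(a_1,a_2)}=K_u,\qquad A_{(a_2,a_3)}=K_v,\qquad A_{(a_1,a_3)}=K_u\cap K_v.\tag{7}$$

This defines $n$ total orders on
$$m\le(n+1)\Big(\binom r{h-1}+3\Big)+3|E|\tag{8}$$
items. Since $\mathcal K$ covers $[n]$, equation (6) shows that every index set is separated. So the observations are distinct, and $\mathcal I$ consists of all index sets of size at least two.

For $X\subseteq V$, let $\mathcal U_X$ be the family of index sets that lie in no member of $\mathcal K$ and in no $K_v$ with $v\in X$. Then $\mathcal U_X\subseteq\mathcal U_\emptyset\subseteq\mathcal I$. Put $W=w(\mathcal U_\emptyset)$.

The members of $\mathcal U_\emptyset$ that lie in $K_v$ are exactly the sets $T_v\cup J$, where $J\subseteq Y\cup(\Gamma\setminus\Gamma_{\chi(v)})$ is contained in no single $\Gamma_j$. These families are disjoint for different $v$, and they all have the same weight $\omega$. Therefore
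$$w(\mathcal U_X)=W-|X|\omega,\qquad\omega\ge|Y|\,n^{-h-1},\qquad N\omega\le e\mu.\tag{9}$$
The lower bound on $\omega$ comes from the singletons $J\subseteq Y$, and the upper bound comes from (W1). Every member of $\mathcal U_\emptyset$ meets $Z$ or contains an $h$-subset of $R$. So (W1) also gives
$$W\le e|Z|/n+e\mu.\tag{10}$$

The next lemma links the posets of large depth to the vertex covers of $G$.

**Lemma 8.** *Assume (H1) and (H2).*
1. *For every vertex cover $X$, there is a total order $q_X$ with $U(q_X)\supseteq\mathcal U_X$.*
2. *If a poset $q$ satisfies $F(q)\ge W-N\omega$, then $X(q)=\{v:K_v\notin U(q)\}$ is a vertex cover and $U(q)\subseteq\mathcal U_{X(q)}$. In particular, $F(q)\le W-|X(q)|\omega$.*

*Consequently, $F^*=W-\tau(G)\omega$.*

*Proof.* Part 1: Let $q_X$ rank the blocks as the observations do. Pairs from different blocks then have empty disagreement sets. In the cycle block of $K$, use $y_0<\dots<y_k$. All disagreement sets of this block lie in $K$.

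In the block of an edge $uv$, use $a_2<a_3<a_1$ if $u\in X$. By (7), the disagreement sets are $K_u$, $[n]\setminus K_v$ and $K_u\cap K_v$. If $u\notin X$, then $v\in X$, and we use $a_3<a_1<a_2$. The disagreement sets are then $[n]\setminus K_u$, $K_v$ and $K_u\cap K_v$. Reversed pairs give the same sets, since all orders involved are total.

So every disagreement set lies in a member of $\mathcal K$ or in the set $K_{v'}$ of some $v'\in X$. Now apply (1).

Part 2: Every set with exactly one element in $Y$ and exactly one in $Z$ belongs to $\mathcal U_V$. The total weight of these sets is the left-hand side of (H1). Hence
$$F(q)\ge W-N\omega=w(\mathcal U_V)\ge(e-1)/n.$$

Consider the cycle block of some $K\in\mathcal K$. If $q$ omitted a pair $(y_{j-1},y_j)$, then by (1) and (6) every member of $U(q)$ would contain $i_j$. By (W3), this would give $F(q)<(e-1)/n$. So $q$ contains all these pairs, and by transitivity it contains $(y_0,y_k)$. The disagreement set of this pair is $K$. As $K$ was arbitrary, $U(q)\subseteq\mathcal U_\emptyset$.

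Next, consider the block of an edge $uv$, and suppose that $(a_1,a_3)\in q$. Then $[n]\setminus(K_u\cap K_v)$ is a disagreement set. It contains the $|Z|g^2$ triples with one element in each of $Z$, $\Gamma_{\chi(u)}$ and $\Gamma_{\chi(v)}$. These triples belong to $\mathcal U_\emptyset$, because they meet $Z$ and $\chi(u)\ne\chi(v)$. By (H2) and (9),
$$F(q)\le W-|Z|g^2n^{-3}<W-N\omega,$$
a contradiction.

Thus $(a_1,a_3)\notin q$. By transitivity, $q$ omits $(a_1,a_2)$ or $(a_2,a_3)$. So $K_u$ or $K_v$ is a disagreement set, and $X(q)$ contains $u$ or $v$. Since $U(q)$ is an up-set, none of its members lies in a set $K_v$ with $v\in X(q)$. This proves $U(q)\subseteq\mathcal U_{X(q)}$.

The formula for $F^*$ follows from the two parts and (9). ∎

### 7.2 Exact Maximization

Put $\alpha=\kappa/2=\sqrt{1-1/e}$. For large $n$, choose
$$|Y|=|Z|=s=\lceil\alpha\sqrt n\rceil+1,\qquad g=1,\qquad r=n-2s-3,\qquad h=\lfloor r/2\rfloor.$$
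We have $s^2\ge\alpha^2n\big(1+2/(\alpha\sqrt n)\big)$ and $(1+1/n)^{n-2s}=e\big(1-2\alpha/\sqrt n+O(1/n)\big)$. Hence the left-hand side of (H1) is at least
$$\frac{e-1}n\Big(1+\frac{2(\alpha^{-1}-\alpha)}{\sqrt n}-O(1/n)\Big).$$
As $\alpha<1$, condition (H1) holds for large $n$. So does (H2), because $\mu\le1/h!$. Finally, $r=n-\kappa\sqrt n-O(1)$ gives
$$\binom rh=\Theta(2^r/\sqrt r)=\Theta(\Lambda_n).\tag{11}$$

We first draw the unconditional conclusion. Recall that the support of $q$ is $\{S\in\mathscr S_{obs}:q\in\gamma(S)\}$.

**Theorem 9.** *The maximum, over all finite item sets and all samples of size $n$, of the number of different supports of deepest posets is $2^{\Theta(\Lambda_n)}$. The lower bound is attained by samples of total orders.*

*Proof.* By Lemma 2, the signature determines the support. By (4) and Corollary 5, the deepest posets of a sample have at most $2^{O(\Lambda_n)}$ signatures.

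For the lower bound, let $G$ be a perfect matching on $N=2\lfloor\binom rh/2\rfloor$ vertices. It has $2^{N/2}$ minimum vertex covers $X$. By Lemma 8, each $q_X$ is deepest and satisfies $\mathcal U_X\subseteq U(q_X)\subseteq\mathcal I$. Since $w(\mathcal U_X)=F^*$, we get $U(q_X)=\mathcal U_X$.

These families are distinct, because $K_v\in\mathcal U_X$ exactly if $v\notin X$. The observations are distinct, so the supports are distinct as well. Now apply (11). ∎

The same parameters show that Theorem 6 is optimal under ETH.

**Theorem 10.** *Assume ETH. There is a $c>0$ such that no algorithm finds a deepest poset in time $2^{c\Lambda_n}m^{O(n)}$. This holds even for samples of distinct total orders in which every subset with at least two members is ufg.*

*Proof.* Let $G$ be a 3-colored graph with $N$ vertices. Among the $n$ that are large enough for the construction, take the least one with $\binom rh\ge N$. By (11) and $\Lambda_n\le2\Lambda_{n-1}$, we have $\Lambda_n\le C_3N$ for an absolute constant $C_3$. Hence $n=O(\log N)$. By (8), $m=N^{O(1)}$, and the sample can be built in polynomial time.

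If $q$ is deepest, then $X(q)$ is a minimum vertex cover by Lemma 8. It can be computed from $q$ in polynomial time by (1). An algorithm with the stated running time would therefore compute $\tau(G)$ in time $2^{cC_3N+O(\log^2N)}$. For $c<c_0/C_3$, this contradicts (V1). ∎

### 7.3 Approximate Maximization

In Section 7.2, the depths of the posets $q_X$ are extremely close to each other. We now choose the parameters so that the vertices account for a constant share of the depth.

**Theorem 11.** *There is an $\varepsilon_0>0$ such that finding a poset $q$ with $D_n(q)\ge(1-\varepsilon_0)\max D_n$ is NP-hard. Under ETH, this cannot be done in time $2^{n^{(1-\delta)\lambda_n}}m^{O(n)}$ for any fixed $\delta\in(0,1)$. Both statements hold for samples of distinct total orders in which every subset with at least two members is ufg.*

*Proof.* *Step 1: Parameters.* Let $n$ be a large multiple of $10$, and put $r=n/2$ and $g=n/10$. Write $\mu_j=\binom rjn^{-j}$. Let $h$ be the largest integer with $\mu_h\ge1/n$, so that $\mu=\mu_h$.

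We have $\mu_j\le1/j!$ for all $j$, and $\mu_{j+1}/\mu_j\ge1/(4(j+1))$ for $j\le n/4$. Hence $h!\le n<4^{h+1}(h+1)!$, and
$$h=(1+o(1))\lambda_n,\qquad\frac1n\le\mu\le\frac{4(h+1)}n,\qquad\binom rh=\mu n^h=n^{(1+o(1))\lambda_n}.\tag{12}$$

Set $|Z|=\lceil300\mu n\rceil=O(\log n)$ and $|Y|=n/5-|Z|\ge n/10$. The left-hand side of (H1) is at least $30/n$, and that of (H2) is at least $3\mu$. So both conditions hold.

Suppose that $\frac12\binom rh\le N\le\binom rh$. Then (9) gives $N\omega\ge\mu/20$, and (10) gives $W\le302e\mu<900\mu$. Thus
$$W\le18000\,N\omega.\tag{13}$$

*Step 2: The instance.* Let $(G_0,t_0)$ be produced by (V2), and let $G_0$ have $N_0$ vertices. Take the least admissible $n$ with $\binom rh\ge N_0$. Applying (12) to $n$ and to $n-10$ shows that, as $N_0\to\infty$,
$$\binom rh=N_0^{1+o(1)},\qquad n^{\lambda_n}=N_0^{1+o(1)},\qquad n=N_0^{o(1)}.\tag{14}$$

Let $G$ consist of $\lfloor\binom rh/N_0\rfloor$ disjoint copies of $G_0$, and let $t$ be $t_0$ times the number of copies. The number $N$ of vertices of $G$ lies in the range required for (13). Moreover, $\tau(G)\le t$ in the satisfiable case, and $\tau(G)\ge t+\eta N$ otherwise. By (8) and (14), the sample for $G$ can be built in polynomial time.

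*Step 3: Decoding.* Put $\varepsilon_0=\eta/20000$, and suppose that $F(q)\ge(1-\varepsilon_0)F^*$. By Lemma 8 and (13),
$$F(q)\ge F^*-\varepsilon_0W>W-(\tau(G)+\eta N)\,\omega.$$
Since $G$ is 3-colored, $\tau(G)\le2N/3$. As $\eta\le1/3$, Part 2 of Lemma 8 applies. It shows that $X(q)$ is a vertex cover with $|X(q)|<\tau(G)+\eta N$. So $|X(q)|<t+\eta N$ holds exactly in the satisfiable case. This proves NP-hardness.

By (14), an algorithm with the stated running time would decide the formula in time $2^{N_0^{1-\delta+o(1)}}$, after the polynomial-time reduction. Since $N_0\le\ell(\log\ell)^{O(1)}$, this is $2^{o(\ell)}$, which contradicts ETH. ∎

## 8. Conclusion

The direct search behind the binary linear program of Blocher et al. (2024) has about $2^n$ in the exponent. This can be lowered to $O(2^{n-\kappa\sqrt n}/\sqrt n)$, and under ETH it can be lowered no further. Unconditionally, the same quantity governs the number of different supports of deepest posets. Three questions remain open.

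**Few Items:** Our hard samples have many more items than observations. The complexity as a joint function of $m$ and $n$ is not determined here.

**Coarser Approximation:** Theorem 11 concerns ratios close to one. The best observed poset attains at least a fraction $1/n$ of the maximal depth, by the averaging argument in Theorem 7. We do not know the best ratio attainable in polynomial time.

**Other Weights:** The constant $\kappa$ reflects the unit weights in the definition of $D_n$. Blocher and Schollmeyer (2024) allow weights that depend on the cardinality of a ufg set. It would be useful to know which statistically reasonable weights make maximization easier.

## References

Afshani, P., Sheehy, D.R., Stein, Y., 2015. Approximating the simplicial depth. arXiv:1512.04856.

Blocher, H., Schollmeyer, G., 2024. Union-free generic depth for non-standard data. arXiv:2412.14745.

Blocher, H., Schollmeyer, G., Jansen, C., Nalenz, M., 2023. Depth functions for partial orders with a descriptive analysis of machine learning algorithms. Proceedings of ISIPTA 2023, PMLR 215, 59–71.

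Blocher, H., Schollmeyer, G., Nalenz, M., Jansen, C., 2024. Comparing machine learning algorithms by union-free generic depth. International Journal of Approximate Reasoning 169, 109166. arXiv:2312.12839.

Cygan, M., Pilipczuk, M., Pilipczuk, M., 2016. Known algorithms for edge clique cover are probably optimal. SIAM Journal on Computing 45, 67–83.

Dinur, I., 2007. The PCP theorem by gap amplification. Journal of the ACM 54(3), Article 12.

Dwork, C., Kumar, R., Naor, M., Sivakumar, D., 2001. Rank aggregation methods for the web. Proceedings of the 10th International Conference on World Wide Web, 613–622.

Erdős, P., Rado, R., 1960. Intersection theorems for systems of sets. Journal of the London Mathematical Society 35, 85–90.

Foucaud, F., Galby, E., Khazaliya, L., Li, S., Mc Inerney, F., Sharma, R., Tale, P., 2024. Problems in NP can admit double-exponential lower bounds when parameterized by treewidth or vertex cover. Proceedings of ICALP 2024. arXiv:2307.08149.

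Hansel, G., 1966. Sur le nombre des fonctions booléennes monotones de $n$ variables. Comptes Rendus de l'Académie des Sciences de Paris 262, 1088–1090.

Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63, 512–530.

Madarasi, P., 2026. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588.

Papadimitriou, C.H., Yannakakis, M., 1991. Optimization, approximation, and complexity classes. Journal of Computer and System Sciences 43, 425–440.

Peters, D., 2026. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.

Poljak, S., 1974. A note on stable sets and colorings of graphs. Commentationes Mathematicae Universitatis Carolinae 15, 307–309.

Razborov, A.A., 1985. Lower bounds on the monotone complexity of some Boolean functions. Doklady Akademii Nauk SSSR 281, 798–801.

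Rodemann, J., Blocher, H., 2024. Partial rankings of optimizers. arXiv:2402.16565.
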